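# Auditing without a Reference: The Exact Price of an Unknown Consensus in Group-Level FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Auditing a collection of models means reporting those that deviate from the common behavior while controlling the false discovery rate (FDR). The knockoff approach to this group-sparse problem needs a reference model that is known to be normal. We remove the reference. Among $M$ models with $g$ parameters each, we assume only that a majority follow a Gaussian model with a common unknown mean. The others may be arbitrary. We give a near-linear-time procedure that controls the FDR for every $M$ and $g$. We then determine how much power against Gaussian shifts any valid procedure must lose to the Benjamini–Hochberg oracle that knows the consensus. If the majority has margin $h$, the loss can be made to vanish if and only if $\log(M/h)=o(\sqrt g)$. Groups of bounded size therefore tolerate only a vanishing fraction of outliers, growing groups tolerate every fraction below one half, and a majority of one suffices exactly when $g\gg\log^2M$. For $g\to\infty$ we compute the unavoidable loss exactly, and our procedure attains it without knowing $h$.

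## 1. Introduction

An audit of large language models compares several models on a common set of questions and asks which of them behave unlike the rest. Each model is summarized by a block of $g$ regression coefficients, so a deviation is a nonzero group of linear contrasts. Chen et al. (2026) formulate the task in this way. Their Split Group Knockoffs control the group-level FDR of the contrasts between each model and a reference model.

That guarantee concerns abnormality only when the reference is normal. If the reference deviates, every normal model has a nonzero contrast, and accusing all of them counts as no error. An auditor rarely has a certified reference, and the experiment of Chen et al. chooses one from the data. A more defensible assumption is a *majority rule*: more than half of the models agree, and nothing is known about the others. Can the FDR be controlled under this rule alone, with the power of an analyst who knows the consensus?

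With a constant fraction of arbitrary outliers, the consensus $\theta$ cannot be estimated consistently in any dimension. Large groups make this unnecessary. The squared distances from the normal models to a vector $c$ are noncentral chi-square variables, which fluctuate on the scale $\sqrt g$. To calibrate the tests, it suffices to know the single number $\|c-\theta\|^2$ up to $o(\sqrt g)$. We show that the only remaining obstacle is to decide which of two nearly equal camps holds the majority. With $s$ outliers and margin $h=M-2s$, the critical distance between the camps is

$$\Delta_*=a+b,\qquad a=\sqrt{2\log(M/h)},\qquad b=\sqrt{2\log_+(M/h^2)},\tag{1}$$

where $\log_+=\max(\log,0)$. The paper makes four contributions.

- We construct a procedure with finite-sample FDR control under the majority rule alone.
- We prove that oracle power is attainable if and only if $\log(M/h)=o(\sqrt g)$, with no other restriction relating $g$ and $M$.
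- For $g\to\infty$, we determine the minimax loss of power as an explicit function of $\Delta_*^2/\sqrt{2g}$, and attain it adaptively.
- We find the corresponding formula when FDR control is required only against Gaussian outliers. The distance $a+b$ then becomes $2b$.

## 2. Related Work

The FDR was introduced by Benjamini & Hochberg (1995), whose procedure we call BH. Knockoffs (Barber & Candès, 2015) have been extended to groups (Dai & Barber, 2016), to linear transformations (Cao et al., 2024), and to both (Chen et al., 2026). These methods test hypotheses specified in advance. Conformal outlier tests learn the null from a trusted sample (Mary & Roquain, 2022; Bates et al., 2023).

Learning the null from the tested data goes back to Efron (2004). The closest work is Roquain & Verzelen (2022). For scalar observations with unknown null mean and variance, they show that the BH oracle can be mimicked when $s\ll M/\log M$ and cannot when $s\gg M/\log M$. They also treat known variance. We borrow their comparison in probability with an oracle at a lower level, and their use of indistinguishable mixtures. Their power requirement covers arbitrary alternatives and is stricter than ours, so the two boundaries are not comparable at $g=1$. Our subject is the dependence on $g$.

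For scalar estimation near the breakdown point, Kotekal & Gao (2024) obtain squared errors of order $\log(eM/h)$ under arbitrary contamination and, for $h\lesssim\sqrt M$, of order $\log(eM/h^2)$ under Gaussian shifts. Both logarithms reappear in (1), here with sharp constants. Multivariate estimation is studied by Diakonikolas et al. (2025) and Peng & Neykov (2026). Adaptive confidence sets are studied by Luo & Gao (2024), Wang et al. (2026) and Diakonikolas et al. (2026). Maximizing p-values over such a set (Berger & Boos, 1994) does not give our result. Under a constant fraction of arbitrary contamination its diameter does not vanish, while $\|Y_i-\theta\|$ fluctuates on a constant scale in every dimension.

Our procedure uses several known devices: random clean subsamples (Fischler & Bolles, 1981), Gaussian data splitting (Rasines & Young, 2023), chi-square bounds on the loss of an estimator (Baraud, 2004), and confidence envelopes for false discoveries (Genovese & Wasserman, 2004).

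## 3. Reference-Free Auditing

Suppose model $i\in[M]$ gives responses $y^i=X\beta^i+\varepsilon^i$. Here $X\in\mathbb R^{n\times g}$ has full column rank and $\varepsilon^i\sim\mathcal N(0,\sigma^2I_n)$, with $\sigma$ known. The sufficient statistic $Y_i=\sigma^{-1}(X^\top X)^{-1/2}X^\top y^i$ is Gaussian with covariance $I_g$. Matrix responses are handled by vectorization. We work with $Y_1,\dots,Y_M$ and two classes of distributions.

- **The class $\mathcal H$.** There are $\theta\in\mathbb R^g$ and a set $S_0$ of *inliers* with $|S_0|>M/2$. The inliers are i.i.d. $\mathcal N(\theta,I_g)$. The *outliers*, indexed by $S_1=[M]\setminus S_0$, are independent of the inliers and have an arbitrary joint law.
- **The class $\mathcal G_s\subset\mathcal H$, for $s<M/2$.** In addition, $|S_1|\le s$ and the outliers are independent $\mathcal N(\theta+\gamma_i,I_g)$ with $\gamma_i\ne0$. We put $\gamma_i=0$ on $S_0$ and $\mathcal G=\bigcup_s\mathcal G_s$.

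A possibly randomized selection $\widehat S\subset[M]$ has $\mathrm{FDP}=|\widehat S\cap S_0|/(|\widehat S|\vee1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

Fix $0<\alpha<q<1/2$, where $\alpha$ may be arbitrarily close to $q$. The *oracle* $\widehat S^{\rm or}$ is BH at level $\alpha$, applied to the $\chi^2_g$ p-values $p_i$ of $\|Y_i-\theta\|^2$. Define

$$\mathrm{Loss}(\widehat S)=\frac{\big(|\widehat S^{\rm or}\cap S_1|-|\widehat S\cap S_1|\big)_+}{|S_1|\vee1}.$$

Limits are taken as $M\to\infty$, with $g$ and $s$ depending on $M$. The *price* $\rho(\alpha,q)$ is the infimum of all $\rho\ge 0$ for which some sequence of procedures satisfies

$$\sup_{\mathcal H}\mathrm{FDR}\le q\quad\text{for every }M,\qquad \sup_{\mathcal G_s}\mathbb P(\mathrm{Loss}>\rho)\to0.\tag{2}$$

Procedures in (2) may use $s$. Ours does not.

We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail, and $\chi^2_g(\lambda)$ for the noncentral chi-square law with mean $g+\lambda$. We also put $\omega_x=2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and $m_0=\lfloor M/2\rfloor+1$.

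### 3.1. Procedure

Let $q_0=(q-\alpha)/3$. The output is the union $\widehat S=\widehat S^{\rm den}\cup\widehat S^{\rm sp}$ of a dense branch and a sparse branch.

**Dense branch.** Set

$$d=\big\lceil(\log M)^{1/3}+\log(11/q_0)\big\rceil,\quad J=d3^d,\quad N=\lceil\log^2M\rceil+2d,\quad K=J+4N3^d.$$

If $Kd>M/6$, this branch returns $\emptyset$. Otherwise set

$$\delta=e^{-d},\qquad \delta'=\frac{\delta}{J\lceil\log M\rceil},\qquad \tau=\tfrac13\min(d,g)^{-1/4},\qquad\kappa=\sqrt{1-2\tau}.$$

Let $L(n,p)$ be the largest integer $k$ with $\mathbb P\{\mathrm{Bin}(n,p)<k\}\le\delta'$. Split each $Y_i$ into three copies $Y_i^{(1)},Y_i^{(2)},Y_i^{(3)}$ as in Appendix A. If $Y_i$ is Gaussian with covariance $I_g$, the copies are independent, have the same mean as $Y_i$, and have covariances $I_g/\tau$, $I_g/\tau$ and $I_g/\kappa^2$.

*Step I. Candidate references.* Draw $K$ disjoint random *panels* of $d$ models each. Let $V$ be the set of remaining models, and let $\bar Y_k^{(r)}$ be the average of copy $r$ over panel $k$. The first $J$ panels are *seeds*. A panel $k>J$ is a *neighbor* of seed $j$ if

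$$\|\bar Y_k^{(1)}-\bar Y_j^{(1)}\|\le\sqrt{2/(d\tau)}\,\big(\sqrt g+\sqrt{2d}\big).$$

Seed $j$ is *retained* if it has at least $N$ neighbors. Its reference $c_j$ is the average of $\bar Y_k^{(2)}$ over its first $N$ neighbors.

*Step II. Majority tests.* For each ordered pair $(j,j')$ of distinct retained seeds, let $u=(c_j-c_{j'})/\|c_j-c_{j'}\|$, with $u=e_1$ if the references coincide. Put $X_i=\kappa u^\top Y_i^{(3)}$ and $\bar X=\kappa u^\top\bar Y_j^{(3)}$.

The first test requires some $z$ with $|z-\bar X|\le3$ such that, for all $x\in\{1,\dots,\lceil\log M\rceil\}$,

$$\#\{i\in[M]:|X_i-z|\le x\}\ge L(m_0,1-\omega_x).\tag{3}$$

The second test requires, for the same values of $x$,

$$\#\big\{i\in V:|X_i-\bar X|\le x+3,\ \kappa^2\|Y_i^{(3)}-\bar Y_j^{(3)}\|^2\le r_0\big\}\ge L(m_0-Kd,\tfrac12-\omega_x).\tag{4}$$

Here $r_0$ is the median of $\chi^2_g(\lambda_0)$, with $\lambda_0=(\sqrt g+\sqrt{2d})^2/d$. A retained seed $j$ *survives* if it passes both tests for every $j'$. If none survives, the branch returns $\emptyset$.

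*Step III. Calibration and selection.* Let $c$ be the reference of the first survivor. Let $\widehat\lambda$ be the supremum of all $\lambda\ge0$ such that, for some survivor $j$,

$$\kappa^2\|\bar Y_j^{(3)}-c\|^2\ge g/d+\kappa^2\lambda-4\sqrt{g/d+2\kappa^2\lambda},\tag{5}$$

with $\sup\emptyset=0$. For $i\in V$, let $P_i$ be the upper tail probability of $\chi^2_g(\widehat\lambda)$ at $\|Y_i-c\|^2$. Return $\widehat S^{\rm den}=\{i\in V:P_i\le t\}$ for the largest $t\in[0,1]$ satisfying

$$Mt+\sqrt{2dM}\le(\alpha+q_0)\,\#\{i\in V:P_i\le t\},\tag{6}$$

or $\emptyset$ if there is no such $t$.

The reference $c$ may be contaminated. Validity rests on the survival of some seed that contains only inliers. That seed certifies $\|c-\theta\|^2\le\widehat\lambda$, although we never learn which seed it is.

**Sparse branch.** For each integer $4\le\ell\le\log M$, put $n_\ell=Me^{-\ell}$ and $k=\lceil\ell n_\ell\rceil$. Draw a random panel of $\ell$ models. For every other model, let $D_i$ be the distance from $Y_i$ to the panel mean, and let $D_{(k)}$ be the $k$-th largest distance. Define

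$$B_\ell=\{i:D_i>D_{(k)}+\eta_\ell\}.$$

The constant $\eta_\ell$ is the smallest $\eta\ge0$ such that i.i.d. standard normals $Z_1,\dots,Z_m$ satisfy

$$\mathbb E\,\#\{i\le m:Z_i>Z_{(k)}+\eta\}\le q_0n_\ell/\ell^3\quad\text{for all }m\in[M/4,M].\tag{7}$$

The set $\widehat S^{\rm sp}$ is the union of those $B_\ell$ with $|B_\ell|\ge n_\ell/\ell$.

Since $K=M^{o(1)}$, the procedure takes $gM^{1+o(1)}$ operations, apart from evaluating distribution functions and data-independent constants.

**Theorem 3.1** (FDR control). *For all $M$ and $g$, the procedure satisfies $\sup_{\mathcal H}\mathrm{FDR}\le q$.*

The proof is in Appendix B.1.

### 3.2. Selection Power

For $0<\mu<\infty$, define

$$\Pi_\alpha(\mu)=\bar\Phi(t-\mu),\qquad\text{where }t\text{ solves }\ \frac{\bar\Phi(t-\mu)}{\bar\Phi(t)}=\frac{2-\alpha}{\alpha}.$$

This is the limiting power of one-sided BH when half of the $z$-scores have mean $\mu$. It increases continuously from $\Pi_\alpha(0)=0$ to $\Pi_\alpha(\infty)=1$.

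**Theorem 3.2** (Adaptive power). *Consider any sequence of distributions in $\mathcal G_s$, and fix $\eta>0$. The procedure has the following properties.*

*(i) If $|S_1|=o(M)$, then $\mathrm{Loss}\to0$ in probability.*

*(ii) If $g\to\infty$ and $\limsup\Delta_*^2/\sqrt{2g}\le\mu$, then $\mathbb P\{\mathrm{Loss}>\Pi_\alpha(\mu)+\eta\}\to0$.*

*(iii) If $g\to\infty$ and $\min_{i\in S_1}\|\gamma_i\|\ge(1+\eta)\Delta_*$, then $\mathrm{Loss}\to0$ in probability.*

The separation in (iii) is sharp, including its constant.

**Proposition 3.3** (Impossibility below $\Delta_*$). *Fix $\eta\in(0,1)$, and let $\Delta\to\infty$ with $\Delta\le(1-\eta)\Delta_*$. Consider any procedures with $\sup_{\mathcal H}\mathrm{FDR}\le q$. There are distributions in $\mathcal G_s$, with $|S_1|/M\to1/2$ and $\gamma_i=\Delta e_1$ on $S_1$, under which*

$$\liminf\mathbb P(|\widehat S|\le\eta M)\ge1-2q.$$

The proofs are in Appendices B.2 and B.3.

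### 3.3. The Price of an Unknown Reference

Our main result is proved in Appendix B.4.

**Theorem 3.4** (Phase transition and exact price).

*(i) The price $\rho(\alpha,q)$ is zero for all $0<\alpha<q<1/2$ if and only if*

$$\log(M/h)=o(\sqrt g).$$

*(ii) If $g\to\infty$ and $\Delta_*^2/\sqrt{2g}\to\mu\in[0,\infty]$, then $\rho(\alpha,q)=\Pi_\alpha(\mu)$.*

*The procedure of Section 3.1 attains the zero price in (i) and the price in (ii).*

For example, take $h=1$ and $\alpha=0.1$. When $g\sim8\log^2M$, we have $\mu=2$ and the price is about $0.54$. When $g\gg\log^2M$, the price is zero.

The next theorem, proved in Appendix C, shows how much of the price comes from protecting against arbitrary outliers.

**Theorem 3.5** (Gaussian outliers only). *Replace $\mathcal H$ by $\mathcal G$ in (2). If $\sqrt g/\log\log M\to\infty$ and $(2b)^2/\sqrt{2g}\to\mu\in[0,\infty]$, then the price is $\Pi_\alpha(\mu)$.*

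When $h=M^{o(1)}$ we have $a\sim b$, so the two prices agree. The threshold $g\asymp\log^2M$ for a bare majority is thus already present in the Gaussian linear model.

## 4. Conclusion

A trusted reference is asymptotically unnecessary for group-level auditing exactly when $\log(M/h)=o(\sqrt g)$. For growing groups, the cost of working without one is $\Pi_\alpha(\mu)$. It is incurred only when the models form two nearly equal camps at distance at most about $\Delta_*$.

The results assume a known noise level. Power is evaluated against Gaussian shifts and relative to the BH oracle. The constants are chosen for the limit $M\to\infty$, and the dense branch is inactive at the sizes of present LLM audits. Practical tuning and unknown noise covariance remain open.

## A. Construction of the Copies and Standard Tools

Let $(w_1,w_2,w_3)=(\tau,\tau,1-2\tau)$. For each $i$, draw independent $G_r\sim\mathcal N(0,I_g/w_r)$, put $\bar G=\sum_rw_rG_r$, and set $Y_i^{(r)}=Y_i+G_r-\bar G$. The vector $\bar G$ is standard normal and independent of $(G_r-\bar G)_r$. Hence, if $Y_i\sim\mathcal N(\vartheta,I_g)$, the copies have the joint law of $(\vartheta+G_r)_r$.

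We use four standard facts.

**(F1)** If $W\sim\chi^2_g(\lambda)$, each of the events

$$W\le g+\lambda-2\sqrt{(g+2\lambda)x},\qquad W\ge g+\lambda+2\sqrt{(g+2\lambda)x}+2x$$

has probability at most $e^{-x}$ (Birgé, 2001, Lemma 8.1). In particular, $\mathbb P(\chi_g>\sqrt g+\sqrt{2x})\le e^{-x}$. The law of $W$ increases stochastically in $\lambda$. If $g\to\infty$ and $\lambda=o(g)$, then $(W-g-\lambda)/\sqrt{2g}\Rightarrow\mathcal N(0,1)$.

**(F2)** A 1-Lipschitz function of a standard Gaussian vector has the law of $\psi(Z)$, where $Z\sim\mathcal N(0,1)$ and $\psi$ is nondecreasing and 1-Lipschitz. This is Gaussian isoperimetry (Borell, 1975).

**(F3)** For $n$ independent uniform variables, $\mathbb P\{\sup_t(\#\{i:U_i\le t\}-nt)>x\}\le2e^{-2x^2/n}$ (Massart, 1990).

**(F4)** Draw $n$ points from a density $f$, and replace a uniformly random subset of $r$ of them by draws from a density $\nu$. If $(r^2/n)\int\nu^2/f\to0$, the total variation distance to $f^{\otimes n}$ tends to zero.

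To verify (F4), note that the likelihood ratio has second moment $\mathbb E(\int\nu^2/f)^H$, where $H$ is the overlap of two independent random $r$-subsets. Comparison with sampling with replacement (Hoeffding, 1963) bounds this by $\exp\{(r^2/n)\int\nu^2/f\}$.

## B. Proofs

The procedure is translation invariant, so we take $\theta=0$ in B.1 and B.2. We abbreviate "with probability tending to one" by w.h.p. A panel is *pure* if it contains only inliers.

### B.1. Proof of Theorem 3.1

The FDP of a union is at most the sum of the FDPs. It suffices to bound the FDR of the dense branch by $\alpha+2q_0$ and that of the sparse branch by $q_0$.

*Dense branch.* We exclude five kinds of failure.

1. Since $Kd\le M/6$, each panel is pure with conditional probability at least $3^{-d}$, given the earlier panels. There is no pure seed with probability at most $\delta$. By the Chernoff bound, fewer than $2N$ of the other panels are pure with probability at most $e^{-N/2}\le\delta$. Condition on panels for which neither happens, and let $j^*$ be the first pure seed.

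2. By (F1), each of the first $2N$ pure non-seed panels fails to be a neighbor of $j^*$ with probability at most $\delta$. By Markov's inequality, $j^*$ is retained except with probability $2\delta$.

3. Condition also on all outlier data and on the first two copies of the inliers. The references and directions are now fixed, and the inliers' third copies are i.i.d. $\mathcal N(0,I_g/\kappa^2)$. For the pairs $(j^*,j')$, each of the following fails with total probability at most $\delta$:
   - $|\bar X|\le3$, because $2Je^{-9d/2}\le\delta$;
   - the inequalities (3) at $z=0$, by the definitions of $L$ and $\delta'$;
   - $\kappa^2\|\bar Y^{(3)}_{j^*}\|^2\le\lambda_0$, by (F1).

   Given a value of $\bar Y_{j^*}^{(3)}$ with the first and third properties, the inliers in $V$ are counted in (4) independently, each with probability at least $\frac12-\omega_x$. There are at least $m_0-Kd$ of them. Thus $j^*$ survives except with probability $4\delta$.

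4. Under the same conditioning, $d\kappa^2\|\bar Y^{(3)}_{j^*}-c_j\|^2\sim\chi^2_g(d\kappa^2\|c_j\|^2)$ for each retained $j$. Apply (F1) with $x=4d$. Except with probability $Je^{-4d}\le\delta$, inequality (5) holds for seed $j^*$ and $\lambda=\|c\|^2$, whichever reference is chosen. Hence $\widehat\lambda\ge\|c\|^2$.

5. Condition instead only on the panels and their data. For each retained $j$, the tail probabilities of $\chi^2_g(\|c_j\|^2)$ at $\|Y_i-c_j\|^2$, for $i\in V\cap S_0$, are independent uniforms. By (F3), except with probability $2Je^{-4d}\le\delta$, at most $Mt+\sqrt{2dM}$ of them are at most $t$, simultaneously for all $j$ and $t$.

Outside these events, $P_i$ dominates the corresponding uniform variable, so (6) gives $\mathrm{FDP}\le\alpha+q_0$. The total failure probability is at most $10\delta\le q_0$.

*Sparse branch.* Fix $\ell$ and condition on the panel and its data. At least $M/2-\log M\ge M/4$ inliers remain. By (F2), their distances can be written as $\psi(Z_i)$ with i.i.d. standard normal $Z_i$. Adding the outliers can only increase $D_{(k)}$, so an inlier in $B_\ell$ satisfies $Z_i>Z_{(k)}+\eta_\ell$. By (7), the FDR is at most

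$$\sum_{\ell\ge4}\frac{q_0n_\ell/\ell^3}{n_\ell/\ell}\le q_0.\qquad\square$$

### B.2. Proof of Theorem 3.2

The first lemma proves part (i).

**Lemma B.1.** *If $1\le|S_1|=o(M)$, then $|(\widehat S^{\rm or}\cap S_1)\setminus\widehat S^{\rm sp}|=o_P(|S_1|)$.*

*Proof.* Take $\ell=\lfloor\log(M/|S_1|)\rfloor\to\infty$, so that $|S_1|\le n_\ell<e|S_1|$.

We first show that $\eta_\ell\to0$. Given $Z_{(k)}=z$, each larger variable exceeds $z+\eta$ with probability $\bar\Phi(z+\eta)/\bar\Phi(z)\le e^{-\eta z}$. Also, $\mathbb E\bar\Phi(Z_{(k)})=k/(m+1)\le8\ell e^{-\ell}$. Split according to whether $Z_{(k)}\ge\sqrt\ell$, and take $\eta=\ell^{-1/4}$. The left side of (7) is then at most

$$2\ell n_\ell\big\{e^{-\ell^{1/4}}+8\ell e^{-\ell}/\bar\Phi(\sqrt\ell)\big\}=o(n_\ell/\ell^3).$$

If the oracle makes $R\ge\sqrt\ell\,n_\ell$ rejections, then at least $3R/4$ inliers have $p_i\le R/(2M)$. The Chernoff bound makes this exponentially unlikely in $R$, and the sum over $R\ge\sqrt\ell$ tends to zero. So w.h.p. every oracle rejection has $\|Y_i\|\ge t$, where $\mathbb P(\chi_g>t)=\sqrt\ell\,e^{-\ell}$. By (F1), $t\le\sqrt g+\sqrt{2\ell}$, and hence $t^2-g\le2t\sqrt{2\ell}$.

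The panel is pure with probability at least $1-\ell e^{-\ell}$. Condition on such a panel, and put $t'=t\sqrt{1+1/\ell}$. The expected number of inliers with $D_i>t'$ is at most $\sqrt\ell\,n_\ell=o(k)$. Since $|S_1|=o(k)$ as well, $D_{(k)}\le t'$ w.h.p.

Fix $\epsilon>0$, and condition on an outlier with $\|Y_i\|\ge t+\epsilon$. For large $\ell$,

$$\mathbb E[D_i^2\mid Y_i]-t'^2=\|Y_i\|^2+g/\ell-t'^2\ge2t\epsilon+\epsilon^2-2t\sqrt{2/\ell}\ge t'\epsilon+\epsilon^2/4.$$

Thus $\mathbb E[D_i^2\mid Y_i]\ge(t'+\epsilon/2)^2$, while $\mathrm{Var}(D_i\mid Y_i)\le1/\ell$ by (F2). It follows that $D_i>t'+\epsilon/4$ with probability $1-o(1)$, uniformly in $Y_i$.

The law of $\|Y_i\|$ is a Poisson mixture of central chi laws. Their densities are bounded by a universal constant $C$, by Stirling's formula, so $\mathbb P(t\le\|Y_i\|<t+\epsilon)\le C\epsilon$. As $\epsilon$ is arbitrary, $B_\ell$ contains all but $o_P(|S_1|)$ of the oracle's true discoveries. Discarding $B_\ell$ loses at most $n_\ell/\ell=o(|S_1|)$ more. $\square$

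The next lemma is the source of the constant in (1). From here on we use $d\sim(\log M)^{1/3}$, $KJ\le e^{3d}$ for large $M$, and $\log(1/\delta')=O(d)$.

**Lemma B.2.** *Let $X_1,\dots,X_M$ be independent unit-variance Gaussians, at least $M-s$ of them centered. Fix $\eta\in(0,1)$. There is $\epsilon>0$ such that, for large $M$ and with probability at least $1-M^{-\epsilon}$, every $z$ satisfying (3) has $|z|\le(1+\eta)\Delta_*+6$.*

*Proof.* Note that $m_0-s\ge h/2$.

*Case $h\le M^{\eta/8}$.* Take $x=\lceil(1+\eta/4)\sqrt{2\log M}\rceil$. Then $M\omega_x\le M^{-\eta/2}\le\delta'$, so the right side of (3) is $m_0$. With probability at least $1-M^{-\eta/2}$, all centered variables lie in $[-x,x]$. For $|z|>2x$, the count is then at most $s<m_0$. Since $b^2\ge2(1-\eta/4)\log M$,

$$2x\le(1+\eta)2b+2\le(1+\eta)\Delta_*+2.\tag{8}$$

*Case $h>M^{\eta/8}$.* Take

$$x=\Big\lceil\sqrt{2\log_+(M\log^2M/h^2)}\Big\rceil+2,\qquad y=a+3.$$

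Then $\omega_x<0.05$, $M\omega_x\le h^2/\log^2M$ and $M\omega_y\le h/90$. Bernstein's inequality gives

$$L(m_0,1-\omega_x)\ge m_0(1-\omega_x)-o(h).$$

Except with probability exponentially small in $h$, at most $h/20$ centered variables lie outside $[-y,y]$.

Let $O$ be a set of $s$ indices containing all noncentered variables. Whatever its mean, each variable lies outside $[z-x,z+x]$ with probability at least $\omega_x$. To make this uniform in $z$, choose grid points $-\infty=y_0<\dots<y_s=\infty$ with $\sum_{i\in O}\mathbb P(X_i\le y_k)=k$. (If $s=0$, nothing is needed.) Enlarging an interval to the nearest grid points lowers the expected number of points of $O$ outside it by at most 2.

A sum of independent indicators with mean $m$ falls below $m-\sqrt{8m\log M}$ with probability at most $M^{-4}$. A union bound over the grid intervals shows that, for all $z$, at least

$$s\omega_x-2-\sqrt{8s\omega_x\log M}=s\omega_x-o(h)$$

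points of $O$ lie outside $[z-x,z+x]$.

For $|z|>x+y$, the count in (3) is therefore at most $s(1-\omega_x)+h/20+o(h)$. This is below the threshold, because $(m_0-s)(1-\omega_x)\ge0.47h$.

Finally, $x=2$ if $h\ge\sqrt M\log M$. Otherwise $x\le b+2\sqrt{\log\log M}+3$ and $\sqrt{\log\log M}=o(a)$. In both cases $x+y\le(1+\eta)\Delta_*+6$. $\square$

Assume now that $g\to\infty$, so that $\kappa\to1$. Let $\bar\gamma_k$ be the average of $\gamma_i$ over panel $k$, and put $v=1/(Nd\tau)\le1/\log^2M$.

For a seed $j$ and a panel $k>J$, the variable $(d\tau/2)\|\bar Y_k^{(1)}-\bar Y_j^{(1)}\|^2$ is chi-square with noncentrality $(d\tau/2)\|\bar\gamma_k-\bar\gamma_j\|^2$. By (F1) with $x=4d$ and a union bound, w.h.p. all neighbors satisfy

$$\|\bar\gamma_k-\bar\gamma_j\|^2\le C(\sqrt{g/d}+1)/\tau=o(\sqrt g).$$

Consequently, uniformly over retained seeds,

$$c_j=\bar\gamma_j+r_j+\zeta_j,\qquad\|r_j\|=o(g^{1/4}).\tag{9}$$

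Given the panels and the first copies, $r_j$ is fixed and $\zeta_j\sim\mathcal N(0,vI_g)$ is the average second-copy noise.

We also use the following consequence of (F1) and the Gaussian tail bound. Consider $O(J^2)$ pairs $(\xi,w)$ in which, conditionally on $w$ and $v_0$, we have $\xi\sim\mathcal N(0,v_0I_g)$ with $v_0\le3/d$. Then w.h.p. all pairs satisfy

$$\|\xi\|^2=v_0g+o(\sqrt g),\qquad|\langle\xi,w\rangle|\le C\|w\|.\tag{10}$$

Call a configuration *$\eta$-split* if there is $w\in\mathbb R^g$ with

$$\eta g^{1/4}\le\|w\|\le(1+\eta)\Delta_*,\qquad\#\{i\in S_1:\|\gamma_i-w\|\le\eta^2g^{1/4}\}\ge(\tfrac12-\eta)M.\tag{11}$$

**Lemma B.3.** *Fix $\eta\in(0,1/2)$. W.h.p., every survivor $j$ with $\|\bar\gamma_j\|\ge\eta g^{1/4}$ satisfies (11) with $w=\bar\gamma_j$.*

*Proof.* By B.1, the pure seed $j^*$ is retained w.h.p. Consider the pair $(j,j^*)$ and put $w=\bar\gamma_j$. The difference $\zeta_j-\zeta_{j^*}$ is isotropic with variance at most $2v$. By (9) and (10),

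$$u^\top w\ge(1-o(1))\frac{\|w\|^2}{\|w\|+\sqrt{2vg}}\ge(1-o(1))\min\{\|w\|,(\log M)^{3/4}\}.$$

The last step uses $\sqrt{2vg}/\|w\|^2=O(1/\log M)$. By (10), $\bar X=\kappa u^\top w+O(1)$. So $\bar X$ obeys the same lower bound, and in particular $\bar X\to\infty$ uniformly in $j$.

Apply Lemma B.2 with $\eta/3$, conditionally on the first two copies, and take a union bound over the $J=M^{o(1)}$ directions. Passing the first test forces $\bar X\le(1+\eta/3)\Delta_*+9$. As $\Delta_*=O(\sqrt{\log M})$ and $\|w\|\to\infty$, this gives $\|w\|\le(1+\eta)\Delta_*$.

For the second test, put $\xi=\kappa(\bar Y_j^{(3)}-w)\sim\mathcal N(0,I_g/d)$. Given the panel data, the models in $V$ are independent. The squared norm in (4) has law $\chi^2_g(\lambda_i)$, with $\lambda_i=\|\kappa(\gamma_i-w)-\xi\|^2$.

The expected number of pairs $(i,j)$ with $|\langle\gamma_i-w,\xi\rangle|>3\|\gamma_i-w\|$ is at most $2MJe^{-9d/2}=o(M)$. For the other pairs, (10) and $\lambda_0=g/d+o(\sqrt g)$ give

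$$\lambda_i\ge\lambda_0+\tfrac12\|\gamma_i-w\|^2-o(\sqrt g).$$

By (F1), such a model is counted with probability at most $\frac12+o(1)$. If $\|\gamma_i-w\|>\eta^2g^{1/4}$, the bound improves to $\frac12-\epsilon+o(1)$, where $\epsilon>0$ depends only on $\eta$. For fixed $x$, an inlier is counted with probability $o(1)$, because $\bar X\to\infty$.

Suppose the counting condition in (11) fails. Since $|S_1|<M/2$, the conditional mean of the count in (4) is at most $M/4-\epsilon\eta M+o(M)$. The threshold is $M/4-\omega_xM/2-o(M)$. Fix $x$ with $\omega_x<\epsilon\eta$. Hoeffding's inequality and a union bound show that w.h.p. every such seed fails (4). $\square$

**Lemma B.4.** *If the maximum of $\|\bar\gamma_j\|$ over survivors is $o_P(g^{1/4})$, then $|\widehat S^{\rm or}\setminus\widehat S^{\rm den}|=o_P(M)$.*

*Proof.* A survivor exists w.h.p. by B.1. By (9) and (10), w.h.p. both $\|c\|^2$ and $\|c-\bar\gamma_j\|^2$ equal $vg+o(\sqrt g)$ for all survivors $j$. Applying (10) to the third-copy noise and using $v\to0$ gives

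$$\kappa^2\|\bar Y_j^{(3)}-c\|^2=g/d+\kappa^2vg+o(\sqrt g).$$

So (5) yields $\widehat\lambda\le vg+o(\sqrt g)$. In particular, $\widehat\lambda=o(g)$ and $\widehat\lambda\le\|c\|^2+o(\sqrt g)$.

Write $Y_i=\gamma_i+Z_i$. Since $2MJe^{-1/(2v)}\to0$, w.h.p. $|\langle\gamma_i,\zeta_j\rangle|\le\|\gamma_i\|$ for all $i$ and $j$. Therefore $|\langle\gamma_i,c\rangle|\le o(g^{1/4})\|\gamma_i\|$.

Fix $\epsilon>0$. For a sufficiently large constant $C$, w.h.p. all but $\epsilon M$ indices in $V$ satisfy

$$|\langle Z_i,c\rangle|\le C\|c\|,\qquad\|Y_i\|^2-g\ge\tfrac12\|\gamma_i\|^2-C\sqrt g.$$

This follows from (F1), Hoeffding's inequality given the panel data, and a union bound over the $J$ possible references. As $\|c\|=o(\sqrt g)$, these indices have

$$|\langle Y_i,c\rangle|\le o(1)\big(\sqrt g+\big|\|Y_i\|^2-g\big|\big).$$

With $W_i=(\|Y_i\|^2-g)/\sqrt{2g}$, we obtain

$$\frac{\|Y_i-c\|^2-g-\widehat\lambda}{\sqrt{2g}}\ge W_i-o(1)(1+|W_i|).$$

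The normal approximation in (F1) is uniform in the argument of the distribution function. Hence $P_i\le p_i+o(1)$ for these indices. Since $\epsilon$ is arbitrary and $Kd=o(M)$, this holds for all but $o_P(M)$ models.

Suppose the oracle makes $R\ge\epsilon M$ rejections. At some $t=\alpha R/M+o(1)$, all but $o_P(M)$ of them have $P_i\le t$. This $t$ satisfies (6) w.h.p., because $\alpha R+o(M)\le(\alpha+q_0)(R-o_P(M))$. If $R<\epsilon M$, at most $\epsilon M$ rejections can be missed. $\square$

The last lemma is the usual limit of BH (Genovese & Wasserman, 2002).

**Lemma B.5.** *Suppose $g\to\infty$, and $M/2-o(M)$ outliers satisfy $\|\gamma_i\|^2/\sqrt{2g}\to\mu<\infty$ uniformly. Then $|\widehat S^{\rm or}\cap S_1|/|S_1|\to\Pi_\alpha(\mu)$ in probability.*

*Proof.* By (F1), the empirical distribution function of the outliers' p-values converges uniformly to $H(t)=\bar\Phi(\bar\Phi^{-1}(t)-\mu)$. That of all p-values converges to $(t+H(t))/2$. For $\mu>0$, the ratio $H(t)/t$ decreases strictly from $\infty$ to 1. The BH threshold therefore converges to the unique root of $H(t)/t=(2-\alpha)/\alpha$. For $\mu=0$ it converges to zero. $\square$

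*Proof of parts (ii) and (iii).* It suffices to prove the conclusion along a further subsequence of every subsequence. By part (i), we may assume that $|S_1|/M$ is bounded away from zero. There are two possibilities.

First, suppose that for every sufficiently small $\eta'$, only finitely many configurations are $\eta'$-split. Then Lemmas B.3 and B.4 give $\mathrm{Loss}\to0$.

Otherwise, along a subsequence the configurations are $\eta_M$-split with $\eta_M\to0$. Some outliers then have $\|\gamma_i\|\le(1+\eta_M)^2\Delta_*$, which is excluded in (iii). In (ii) we may assume $\mu<\infty$ and pass to a subsequence with $\|w\|^2/\sqrt{2g}\to\mu'\le\mu$. The loss is at most the oracle's power, which tends to $\Pi_\alpha(\mu')\le\Pi_\alpha(\mu)$ by Lemma B.5. $\square$

### B.3. Proof of Proposition 3.3

We construct two mixtures $\mathbb P$ and $\mathbb Q$ whose data laws have total variation distance $o(1)$.

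- Under $\mathbb P$, w.h.p. the configuration is as in the statement, with $\theta=0$.
- Under $\mathbb Q$, w.h.p. it belongs to $\mathcal H$, with $\theta=(\Delta-o(1))e_1$.

This suffices. Call a model *left* or *right* according to whether its first coordinate is below or above $\Delta/2$. Under $\mathbb P$, all but $o_P(M)$ left models are inliers, and there are $M/2+o_P(M)$ right models. The same count then holds under $\mathbb Q$, so under $\mathbb Q$ all but $o_P(M)$ right models are inliers. The left and right fractions of a nonempty $\widehat S$ sum to one. Hence

$$\mathbb P(|\widehat S|>\eta M)\le\mathrm{FDR}_{\mathbb P}+\mathrm{FDR}_{\mathbb Q}+o(1)\le2q+o(1).\tag{12}$$

Some admissible configuration in the mixture $\mathbb P$ obeys the same bound.

All coordinates after the first are independent standard normals, so we describe only the first. The hypotheses force $h/M\to0$. By passing to subsequences, it suffices to treat two cases.

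*Case 1: $\log_+(M/h^2)=o(\log M)$.* Put $\epsilon=\max(h,\sqrt M\log M)/M$. Then $\epsilon\to0$ and $\Delta_*\sim\sqrt{2\log(1/\epsilon)}$. Under $\mathbb P$, draw the models independently from

$$f(x)=(\tfrac12+\epsilon)\varphi(x)+(\tfrac12-\epsilon)\varphi(x-\Delta).$$

W.h.p. at most $s$ of them come from the second component.

Let $\Delta'=\Delta-8\epsilon$. We claim that $f(x)\ge(\frac12+\epsilon)\varphi(x-\Delta')$ for large $M$. With $y=x-\Delta'$, it is enough to show

$$\tfrac12e^{-\Delta'y-\Delta'^2/2}\ge(\tfrac12+\epsilon)-(\tfrac12-\epsilon)e^{8\epsilon y-32\epsilon^2}.$$

By $e^t\ge1+t$, the right side is nonpositive for $y\ge1$, and at most $4\epsilon(1+|y|)$ for $y\le1$. For $y\le1$, the left side is at least $\frac14(1+|y|)e^{-\Delta'-\Delta'^2/2}$. Since $\Delta'\le(1-\eta/2)\sqrt{2\log(1/\epsilon)}$, eventually $e^{-\Delta'-\Delta'^2/2}\ge16\epsilon$. This proves the claim.

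Thus $f=(\frac12+\epsilon)\varphi(\cdot-\Delta')+(\frac12-\epsilon)f_1$ for a density $f_1$. Let $\mathbb Q$ label the inliers according to this decomposition. They form a majority w.h.p., and the two data laws are identical.

*Case 2: $h\le M^{1/2-\epsilon}$ for a fixed $\epsilon>0$.* Here $a$ and $b$ both have order $\sqrt{\log M}$. Under $\mathbb P$, put $M-s$ draws from $\varphi$ and $s$ draws from $\varphi(\cdot-\Delta)$ in random order. Let $r=m_0-s\le h$ and $x_1=(1-\eta)a$. Define

$$\nu(x)=\varphi(x-\Delta)\mathbf 1\{x\le x_1\}/p,\qquad p=\bar\Phi(\Delta-x_1)\ge\bar\Phi((1-\eta)b).$$

The ratio $\nu/\varphi$ is largest at $x_1$. The bound $\varphi(y)/\bar\Phi(y)\le y_++1$ gives $\varphi\ge p_1\nu$, with $p_1=\varphi(x_1)/(\Delta+1)$. So $\varphi$ is a mixture with weight $p_1$ on $\nu$. Since $Mp_1/h=e^{a^2/2}p_1\to\infty$, w.h.p. at least $r$ inliers come from this component.

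Condition on the component labels and set aside the first $r$ such inliers. Up to an event of vanishing probability, the sample consists of three independent parts:

- $s$ draws from $\varphi(\cdot-\Delta)$;
- $r$ draws from $\nu$;
- $M-m_0$ other points.

Define $\mathbb Q$ by replacing the first two parts with $m_0$ draws from $\varphi(\cdot-\Delta)$, which are its inliers. By (F4), the total variation distance vanishes, because

$$\frac{r^2}{m_0}\int\frac{\nu^2}{\varphi(\cdot-\Delta)}=\frac{r^2}{m_0p}\le\frac{2e^{-b^2/2}}{\bar\Phi((1-\eta)b)}\to0.\qquad\square$$

### B.4. Proof of Theorem 3.4

Theorem 3.2 holds along arbitrary sequences of configurations, so its conclusions are uniform over $\mathcal G_s$.

*Part (ii).* Theorems 3.1 and 3.2 give $\rho\le\Pi_\alpha(\mu)$. For the converse, take $0<\mu'<\mu$ and $\Delta^2=\mu'\sqrt{2g}$. For small $\eta$, Proposition 3.3 and Lemma B.5 give $\mathrm{Loss}\ge\Pi_\alpha(\mu')-3\eta$ with probability at least $1-2q-o(1)$. Let $\eta\downarrow0$ and $\mu'\uparrow\mu$.

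*Part (i), sufficiency.* Along a subsequence with $|S_1|=o(M)$, use Theorem 3.2(i). If $|S_1|/M$ is bounded away from zero, so is $\log(M/h)$, and the hypothesis forces $g\to\infty$. Since $\Delta_*^2\le8\log(M/h)=o(\sqrt g)$, Theorem 3.2(ii) applies with $\mu=0$.

*Part (i), necessity.* Suppose $\log(M/h)/\sqrt g$ is bounded away from zero along a subsequence. If $g\to\infty$ along a further subsequence, part (ii) gives a positive price. Otherwise we may assume that $g$ is constant and $\liminf s/M>\epsilon$ for some $\epsilon\in(0,1/2)$. We show that $\rho(q/2,q)>0$ for small $q$.

Under $\mathbb P$, let $\theta=0$, and make each model an outlier with $\gamma_i=e_1$ independently with probability $\epsilon$. Write $x$ for the first coordinate and $\Lambda=e^{x-1/2}$. Its density satisfies

$$(1-\epsilon+\epsilon\Lambda)\varphi(x)\ge\Lambda^\epsilon\varphi(x)=e^{-\epsilon(1-\epsilon)/2}\varphi(x-\epsilon).$$

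The last weight exceeds $1/2$. So the same data law arises from a mixture $\mathbb Q$ that w.h.p. lies in $\mathcal H$, with $\theta=\epsilon e_1$.

The posterior probabilities of being an inlier under $\mathbb P$ and $\mathbb Q$ sum to

$$\frac{1-\epsilon+\Lambda^\epsilon}{1-\epsilon+\epsilon\Lambda}\ge\min\{1,\Lambda^{-(1-\epsilon)}\}.$$

For $q<1/8$, this is at least $8q$ whenever $x\le x_1:=\log(1/(8q))/(1-\epsilon)$. W.h.p. at most $2M\bar\Phi(x_1-1)$ models have $x>x_1$. If $|\widehat S|\ge4M\bar\Phi(x_1-1)$, the average of the displayed sum over $\widehat S$ is then at least $4q$. For a valid procedure, that average has expectation at most $2q+o(1)$. Hence, with probability at least $\frac12-o(1)$,

$$|\widehat S|/|S_1|\le5\bar\Phi(x_1-1)/\epsilon.$$

Now put $t=\log(1/q)/(1-\epsilon/2)$. As $q\to0$,

$$\frac{\mathbb P(\chi_g>t)}{\epsilon\bar\Phi(t-1)}=O(t^{g+1}e^{-t})=o(q).$$

For small fixed $q$, the oracle at level $q/2$ therefore rejects, w.h.p., every model with $\|Y_i\|>t$. Its power is at least $\bar\Phi(t-1)-o_P(1)$. Since $x_1-t\to\infty$ as $q\to0$, we can fix $q$ with $\bar\Phi(t-1)>5\bar\Phi(x_1-1)/\epsilon$. The price is then positive. $\square$

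## C. Proof of Theorem 3.5

*Upper bound.* We add a periodic counting test to (3). For $T\in[1,\log M]\cap M^{-1}\mathbb Z$, define

$$E_T=\{x:\cos(\pi x/T)\ge0\},\qquad\beta_T=\mathbb P(T+Z\in E_T)\le e^{-T^2/8},$$

where $Z\sim\mathcal N(0,1)$. The wrapped normal density is symmetric and unimodal. So every unit-variance Gaussian falls in $E_T$ with probability between $\beta_T$ and $1-\beta_T$, and the upper value is attained at mean zero.

Require of $z$ in the first test that, for every $T$, the count $\#\{i:X_i-z\in E_T\}$ reach the lower $(\delta'/M)$-quantile of the independent sum

$$\mathrm{Bin}(m_0,1-\beta_T)+\mathrm{Bin}(M-m_0,\beta_T).$$

Under $\mathcal G$, the count at the true center stochastically dominates this sum. The failure probability in B.1 rises to at most $11\delta\le q_0$, so the FDR remains at most $q$ on $\mathcal G$.

We claim that the bound in Lemma B.2 improves to

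$$|z|\le(1+\eta)2b+O(\sqrt{\log\log M}).\tag{13}$$

For $h\le M^{\eta/8}$, this is (8). For larger $h$, Lemma B.2 lets us assume $|z|\le\log M$. Suppose that

$$|z|\ge2\sqrt{2\log_+(M\log^2M/h^2)}+6.$$

Choose the grid point $T$ with $|z|-1/M<T\le|z|$. Then $\beta_T<0.05$ and $M\beta_T\le h^2/\log^2M$.

The set $z+E_T$ lies in the $1/M$-neighborhood of $T+E_T$. A centered variable falls there with probability at most $\beta_T+C/M$, and any other variable with probability at most $1-\beta_T+C/M$. Bernstein's inequality for the dominating binomials, with a union bound over $T$, bounds the count by

$$(M-s)\beta_T+s(1-\beta_T)+o(h)$$

with probability at least $1-M^{-1}$. The required count is at least $m_0(1-\beta_T)+(M-m_0)\beta_T-o(h)$. The main terms differ by $(m_0-s)(1-2\beta_T)\ge0.45h$, so $z$ fails the test. This proves (13).

By assumption, $\sqrt{\log\log M}=o(g^{1/4})$. The additive term in (13) is therefore absorbed in Lemma B.3, where $\|w\|\ge\eta g^{1/4}$. The rest of B.2 applies with $2b$ in place of $\Delta_*$, and the price is at most $\Pi_\alpha(\mu)$.

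*Lower bound.* Take $0<\mu'<\mu$ and $\Delta^2=\mu'\sqrt{2g}$. Then $\Delta\to\infty$ and $\Delta\le(1-\eta)2b$ for small $\eta$. Under $\mathbb P$, put $s+h$ means at $0$ and $s$ means at $\Delta e_1$, in random order. Under $\mathbb Q$, exchange the two counts. Both are mixtures over $\mathcal G_s$.

Consider a third law with $s$ models at each center and $h$ models whose first coordinate has the uniform density $\nu$ on $[(\Delta-1)/2,(\Delta+1)/2]$. For $f=\varphi$ and for $f=\varphi(\cdot-\Delta)$,

$$\frac{h^2}{s+h}\int\frac{\nu^2}{f}\le C\exp\{-b^2/2+(\Delta+1)^2/8\}\to0.$$

By (F4), both $\mathbb P$ and $\mathbb Q$ are within total variation $o(1)$ of this law, so (12) holds. By Lemma B.5, the price is at least $\Pi_\alpha(\mu')-3\eta$. Letting $\eta\downarrow0$ and $\mu'\uparrow\mu$ completes the proof. $\square$
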